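# Round Complexity of Distributed Semi-Supervised Estimation Beyond the Canonical Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Tu, Liu and Mao (2024) showed that unlabeled data reduce the number of communication rounds needed to fit a generalized linear model with canonical link. We study how far this gain extends to other smooth convex losses. The covariates are standard Gaussian with known law, which amounts to unlimited unlabeled data, and the model may be misspecified. Each machine holds $n\le p^{1-\epsilon}$ labeled samples in dimension $p$ and sends arbitrary messages of $B$ bits, where $p\log^2p\le B\le np^{1-\epsilon}$. The total number $\kappa$ of labels per dimension is large but at most $p^{\epsilon/25}$.

In this regime, one round attains the pooled rate if and only if the loss has the canonical form. If the label also enters a quadratic term, the number of rounds has exact order $\min\{\log\kappa/\log\log\kappa,\ \log p/\log\kappa\}$. For all remaining losses, including probit and class-weighted logistic regression, this lower bound persists, and $\log_2\log\kappa-O(1)$ rounds are also necessary. For these losses our protocols match the lower bounds up to constants when $\kappa\le\exp\{(\log p)^{1-\gamma}\}$ or $\kappa\ge p^\gamma$ for a fixed $\gamma>0$, and up to a factor $\log\log p$ in between. In particular, the round complexity is not monotone in the number of labels.

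**Keywords:** Distributed Learning, Semi-supervised Learning, Round Complexity, Model Misspecification

## 1. Introduction

In distributed estimation, the number of communication rounds often determines the running time. Approximate Newton methods keep this number small by combining a global gradient with a locally available Hessian (Shamir et al., 2014; Jordan et al., 2019; Fan et al., 2023). They break down when a machine has fewer samples than parameters, because its Hessian is then singular.

Tu et al. (2024) overcame this difficulty with unlabeled data. The loss of a generalized linear model (GLM) with canonical link is $\psi(x^{T}\beta)-yx^{T}\beta$, and its Hessian does not involve $y$. Their estimator SSDANE builds this Hessian from $n^*$ covariates and gains a factor of about $\sqrt{p/n^*}$ per round. A sparse counterpart was developed by Tu et al. (2023). The lower bound in the first paper concerns one step of its own algorithm, and misspecified models are left as future work.

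We ask whether the canonical form is necessary for this gain. To give unlabeled data their full power, we let every machine know that $X\sim N(0,I_p)$. There are $N=mn$ i.i.d. labeled pairs, split evenly among $m$ machines. The conditional law of $Y$ is unrestricted, and the target is

$$\beta^*=\operatorname*{argmin}_\beta R(\beta),\qquad R(\beta)=\mathbb E\,\ell(X^T\beta,Y). \tag{1}$$

Put

$$\kappa=\frac Np,\qquad Q=\frac{\log\kappa}{\log\log\kappa},\qquad S=\min\Big\{Q,\ \frac{\log p}{\log\kappa}\Big\}.$$

For smooth convex losses, $n\le p^{1-\epsilon}$, $p\log^2p\le B\le np^{1-\epsilon}$ bits per message, and large $\kappa\le p^{\epsilon/25}$, the number of rounds needed to reach error $O(\sqrt{p/N})$ is as follows.

| Dependence of $\ell(t,y)$ on $y$ | Example | Rounds |
|---|---|---|
| through a term linear in $t$ | logistic loss | $1$ |
| also through a quadratic term | class-weighted squares | $\Theta(S)$ |
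| any other | probit, class-weighted logistic | $\Omega(S+\log\log\kappa)$ and $O(S\log\log\kappa/\log S)$ |

The lower bounds allow arbitrary messages, unlimited broadcasts and unlimited local computation.

Earlier lower bounds address different questions. The multi-round bounds of Arjevani and Shamir (2015) concern worst-case local objectives and a structured class of algorithms. Zhang et al. (2013), Braverman et al. (2016) and Barnes et al. (2020) count bits rather than rounds. Dagan and Feldman (2020) rule out one-round learning of convex linear models when each client holds one sample and the covariate law is unknown. In a related private model, unlabeled data can remove the need for interaction (Daniely and Feldman, 2019). Dudeja and Hsu (2024) bound the total communication needed to find directions hidden in higher moments. We know of no earlier unbounded round lower bound for (1) with a known covariate law.

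Several of our ideas have precedents. The hard family is a chain, in the spirit of pointer chasing (Nisan and Wigderson, 1993) and staircase functions (Abbe et al., 2022). We track the Fisher information of the transcript, as Barnes et al. (2020) do. Its geometric growth resembles the overlap recursion of Simchowitz et al. (2018) for matrix-vector queries. Our reflection argument is an exchangeable-pair calculation in the manner of Chatterjee (2007). The protocols adapt superlinear Krylov convergence (Winther, 1980), the noisy power method (Hardt and Price, 2014) and Hessian reuse (Shamanskii, 1967).

Section 2 describes the model and the constructions. Section 3 states the results, Section 4 concludes, and the Appendix contains the proofs. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Constants $c,C$ depend only on $\ell$ and $\epsilon$ and may change from line to line.

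## 2. Methodology

### 2.1 Protocols and the Order of a Loss

Machine $j$ holds the labeled data $\mathcal D_j$, and machine 1 is the master. In each round the master broadcasts a message of unlimited length, and the workers reply simultaneously with $B$ bits each. After $T$ rounds the master outputs $\widehat\beta$. Randomization is allowed. Since the covariate law is known, unlabeled samples on any machine are simply part of the protocol's randomness.

We normalize $\ell(0,y)=0$, and primes denote derivatives in $t$. A loss has

- **order 1** if $\ell''(t,y)$ does not depend on $y$;
- **order 2** if $\ell''$ depends on $y$ but $\ell'''$ does not;
- **order 3** otherwise.

The losses of order 1 are exactly those of the canonical form $\psi(t)-a(y)t$.

### 2.2 A Chain of Hidden Directions

Fix $T$, a width $w\in\{1,2\}$, and a loss of order at least $w+1$. Choose labels $y_\pm$ such that $D=\ell(\cdot,y_+)-\ell(\cdot,y_-)$ satisfies $D'(0)\ne0$ and $D^{(w+1)}\not\equiv0$. Let $x^0=\langle x,\mathbf e_0\rangle$ be one coordinate. Choose a base law $P_0$ on these two labels with $P_0(Y=y_\pm\mid X)=\pi_\pm(X^0)\in(0,1)$ and minimizer $b_0\mathbf e_0$, where $0<|b_0|<1$. Lemma 6 shows that these choices are possible.

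Let $\mathcal V=\{1,\dots,T+1\}\times\{1,\dots,w\}$, and call the first coordinate of a vertex its *generation*. The *parents* of $v$ are all vertices of the preceding generation. The *link* $I_v$ consists of $v$ and its parents.

From the other coordinates of $x$, take disjoint blocks $x^v\in\mathbb R^d$, where $d=\lfloor(p-1)/|\mathcal V|\rfloor$. For unit vectors $\theta=(u_v)_{v\in\mathcal V}$, put $z^v=\langle u_v,x^v\rangle$ and define

$$\lambda_\theta=\frac{dP_\theta}{dP_0}=1+\sum_{v\in\mathcal V}\delta_v\,g_v(x^0,y)\prod_{a\in I_v}\sin z^a, \tag{2}$$

$$g_v(x^0,y_\pm)=\pm\pi_\mp(x^0)\operatorname{sign}D^{(|I_v|)}(b_0x^0).$$

Here $\delta\le1/2$ is a small constant. We take $\delta_v=\delta/(T+1)$ if $w=1$, and $\delta_v=\delta2^{-t-1}$ in generation $t$ if $w=2$. Then $|\lambda_\theta-1|\le\delta$. Since $\mathbb E_0[g_v\mid X]=0$, the covariates are exactly standard Gaussian under every $P_\theta$.

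The minimizer has a component along the last generation. We will show that a protocol uncovers at most one generation per round.

### 2.3 Learning the Label-Dependent Part of the Hessian

The Hessian of $R$ decomposes as

$$H(\beta)=\tau(\beta)I+A(\beta),\qquad \tau=\mathbb E\ell'',\quad A=\mathbb E[\ell''\,(XX^T-I)],$$

where $\ell''=\ell''(X^T\beta,Y)$. The matrix $A$ has bounded Frobenius norm, which can be used in two ways. A Krylov iteration solves a Newton system to accuracy $\kappa^{-c}$ in $O(Q)$ rounds. When $\log p/\log\kappa\le Q$, a block power iteration learns $A$ to that accuracy in $O(\log p/\log\kappa)$ rounds.

Given a known approximation $\widetilde R$ and a gradient estimate $\widehat g$ at $\beta$, we use the surrogate update of Tu et al. (2024), with $\widetilde R$ in place of their semi-supervised loss:

$$\beta^+=\operatorname*{argmin}_{|b|\le1}\big\{\widetilde R(b)-\langle\nabla\widetilde R(\beta)-\widehat g,\ b\rangle\big\}. \tag{3}$$

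## 3. Theoretical Results

**Assumption 1.** For each $y$, the function $\ell(\cdot,y)$ is convex and three times continuously differentiable. For some $L\ge1$ and all $t,y$,

$$|\ell'(0,y)|\le L,\quad \ell''(t,y)\le L,\quad |\ell'''(t,y)|\le L,\quad \ell''(0,y)\ge1/L.$$

Moreover, $\ell'(0,y)$ is not constant in $y$.

**Assumption 2.** For a fixed $\epsilon\in(0,1/2)$ and a sufficiently large constant $\kappa_0$,

$$n\le p^{1-\epsilon},\qquad p\log^2p\le B\le np^{1-\epsilon},\qquad \kappa_0\le\kappa\le p^{\epsilon/25}.$$

The last condition of Assumption 1 only excludes losses for which $\beta^*$ is always zero. Assumption 2 lies in the regime $n<p<N$ highlighted by Tu et al. (2024). A message can hold a gradient, but only a small fraction of the local data.

Let $\mathcal P$ be the class of laws with $X\sim N(0,I_p)$ for which (1) has a minimizer with $|\beta^*|\le1$.

### 3.1 Lower Bounds for Arbitrary Protocols

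**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $T$-round protocol, each of the following bounds holds with probability at least $0.9$ under some law in $\mathcal P$.*

*(a) If $\ell$ has order at least 2 and $T\le c\log p/(\log\kappa+\log\log p)$, then*
$$|\widehat\beta-\beta^*|\ge\Big(\frac{c}{T+1}\Big)^{T+1}.$$

*(b) If $\ell$ has order 3 and $T\le c\log p/\log\log p$, then*
$$|\widehat\beta-\beta^*|\ge\exp(-C2^T).$$

Thus, for a loss of order 3, no protocol with a fixed number of rounds is even uniformly consistent, whatever the amount of unlabeled data. Theorem 1 of Tu et al. (2024) contains a term that decays doubly exponentially in $T$. Part (b) shows that, for these losses, no protocol can avoid a term of this type.

### 3.2 The Number of Rounds

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. There are a constant $C_0$ and a protocol such that $|\widehat\beta-\beta^*|\le C_0\sqrt{p/N}$ with probability at least $0.9$ under every law in $\mathcal P$. It uses one round for a loss of order 1, $O(S)$ rounds for order 2, and $O(S\log\log\kappa/\log S)$ rounds for order 3. Each worker speaks at most once.*

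Let $T^*$ be the least number of rounds with which this guarantee can be met.

**Corollary 3.** *Under Assumptions 1 and 2, $T^*=1$ for order 1 and $cS\le T^*\le CS$ for order 2. For order 3,*

$$\max\{cS,\ \log_2\log\kappa-C\}\le T^*\le CS\,\frac{\log\log\kappa}{\log S}.$$

*In particular, for order 3 and fixed $\gamma>0$, we have $T^*=\Theta(S)$ if $\kappa\le\exp\{(\log p)^{1-\gamma}\}$, and $T^*=\Theta(\log\log p)$ if $\kappa\ge p^\gamma$.*

**Remark 4.** For orders 2 and 3, $T^*$ has order $\sqrt{\log p/\log\log p}$ when $\log\kappa=\sqrt{\log p\,\log\log p}$. It is much smaller both for constant $\kappa$ and for polynomial $\kappa$. Additional labels make the target accuracy finer, but they also make each power iteration more effective.

**Remark 5.** The bounds for order 3 do not match between the two ranges in Corollary 3. There they differ by a factor of at most $O(\log\log p)$, and we have not closed this gap.

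### 3.3 Two Examples

Both examples are under Assumption 2, with $y\in\{-1,1\}$.

**Class weights.** The loss $c_y\log(1+e^{-yt})$, with fixed positive weights, has order 1 if $c_1=c_{-1}$ and order 3 otherwise. For polynomial $\kappa$, reweighting the classes therefore raises $T^*$ from 1 to $\Theta(\log\log p)$. The loss $c_y(y-t)^2$ with unequal weights has order 2.

**Probit regression.** The loss $-\log\Phi(yt)$ has order 3. Under a correct probit model one round suffices, because $\mathbb E[YX]=\sqrt{2/\pi}\,\beta^*/\sqrt{1+|\beta^*|^2}$. However, $P_0$ in (2) may itself be a probit model. Theorem 1 then holds among laws whose likelihood ratio to that model lies in $[1-\delta,1+\delta]$, for any small fixed $\delta$, with constants depending on $\delta$.

## 4. Concluding Remarks and Future Study

In the regime studied here, the label-free Hessian used by Tu et al. (2024) is exactly the condition under which unlabeled data give one-round estimation that tolerates misspecification. Open questions include the gap in Remark 5, larger values of $\kappa$, and upper bounds for non-Gaussian covariates.

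## Appendix

Appendix A proves the lower bounds and Appendix B proves the upper bounds. Both use the following facts. For every conditional law of $Y$ and $|\beta|,|\beta'|\le2$,

$$\mu I\preceq H(\beta)\preceq LI,\qquad \|H(\beta)-H(\beta')\|\le2L|\beta-\beta'|,\qquad \|A(\beta)\|_F\le\sqrt2L, \tag{4}$$

where $\mu>0$ depends only on $L$. For the lower bound, $\ell''\ge1/(2L)$ on the event $|X^T\beta|\le1/(2L^2)$. This event has probability bounded below, so it carries a fixed share of the second moment of any standard normal variable. The second fact follows from Cauchy–Schwarz, and the third from $\operatorname{Var}(X^TMX)\le2\|M\|_F^2$.

## Appendix A. Proof of the Results in Section 3.1

**Lemma 6.** *The choices in Section 2.2 are possible. For a small enough constant $\delta$, we have $P_\theta\in\mathcal P$, and block $v$ of its minimizer equals $b_vu_v$, where*

$$c\,\delta_v\prod_{a\in I_v\setminus v}|b_a|\le|b_v|\le C\delta_v\prod_{a\in I_v\setminus v}|b_a|. \tag{5}$$

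*In generation $T+1$, this gives $|b_v|\ge(c/(T+1))^{T+1}$ for $w=1$ and $|b_v|\ge\exp(-C2^T)$ for $w=2$.*

**Proof.** The maps $y\mapsto\ell'(0,y)$ and $y\mapsto\ell^{(w+1)}(\cdot,y)$ are both nonconstant, so some pair of labels is separated by both. With $\pi_\pm=(1\pm\alpha\sin x^0)/2$, the base risk $R_0$ has gradient $\frac\alpha2e^{-1/2}D'(0)\mathbf e_0$ at zero. By (4) and symmetry, a small $\alpha>0$ gives a valid base law.

Under $P_\theta$ we have $R=R_0+\sum_v\delta_vF_v$, where

$$F_v(\beta)=\mathbb E_0\Big[g_v\,\ell(X^T\beta,Y)\prod_{a\in I_v}\sin z^a\Big].$$

The gradients and Hessians of the $F_v$ are bounded on the unit ball. By (4), $\beta^*$ lies within $C\delta$ of $b_0\mathbf e_0$. By symmetry it lies in the span of $\mathbf e_0$ and the $u_v$. In these coordinates $R_0$ is even in each $b_a$, while $F_v$ is odd in $b_a$ for $a\in I_v$ and even otherwise. We examine the terms of the equation $\partial_vR=0$.

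- By evenness and (4), $\partial_vR_0$ is $b_v$ times a number in $[\mu,L]$.
- If $v\notin I_{v'}$, then $|\partial_vF_{v'}|\le C|b_v|$.
- If $v$ is a parent of $v'$, then $\partial_vF_{v'}$ is odd in $b_{v'}$, so $|\partial_vF_{v'}|\le C|b_{v'}|$.
- The function $\partial_vF_v$ is odd in each parent coordinate. It therefore equals $\prod_{a\in I_v\setminus v}b_a$ times an average of
$$\mathbb E_0\Big[g_v\,\ell^{(k)}(X^T\beta,Y)\prod_{a\in I_v}z^a\sin z^a\Big],\qquad k=|I_v|,$$
over points $\beta$ within $C\delta$ of $b_0\mathbf e_0$.

At $b_0\mathbf e_0$, the last expectation equals $e^{-k/2}\mathbb E[\pi_+\pi_-|D^{(k)}(b_0X^0)|]>0$. By Cauchy–Schwarz and dominated convergence, it stays within a factor 2 of this value for small $\delta$, uniformly in $p$ and $T$.

Now induct backwards over generations. If (5) holds for each child $v'$ of $v$, then $|b_{v'}|\le|b_v|$ for small $\delta$. The second and third kinds of terms then contribute $O(\delta)|b_v|$ in total. They are absorbed by the first term, which proves (5) for $v$ with the same constants.

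For $w=1$ the final claim is immediate. For $w=2$, the largest value $a_t$ of $\log(1/|b_v|)$ in generation $t$ satisfies $a_t\le2a_{t-1}+Ct$, with $a_0=0$. Hence $a_{T+1}\le C2^T$. ∎

**Conventions.** Draw the $u_v$ independently and uniformly from the sphere. By averaging, we may assume that the protocol is deterministic. We have $T\le\log p$.

In this appendix, $a\lesssim b$ means $a\le(\log p)^Cb$. We write $Z\prec b$ if $\|Z\|_{L^s}\lesssim b$ for each fixed $s$ and large $p$. Conditional expectation preserves this relation. Put $h=\sqrt{n/p}$, so that $mh^2=\kappa$. Note that $|\mathcal V|\lesssim1$ and $p\lesssim d$.

Formula (2) defines a law even when the $u_v$ are not unit vectors, so we may use Euclidean gradients in $\theta$. Let $U_j$ be the score of $\mathcal D_j$. Its block $v$ is $(G_j^v)^T\phi_j^v$, where $G_j^v$ has rows $x_i^v$, and $\phi_j^v\in[-1,1]^n$ lists the values of $\partial\log\lambda_\theta/\partial z^v$ at the samples of $\mathcal D_j$. Given $\theta$, the $U_j$ are independent, centered and $C\sqrt n$-sub-Gaussian. The usual net argument gives

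$$|U_j|\prec hp,\qquad \|[U_1,\dots,U_m]\|\prec\sqrt{n(m+p)}\lesssim\sqrt\kappa\,hp. \tag{6}$$

Let $\Pi_r$ consist of $\mathcal D_1$ and all replies in the first $r$ rounds. We may reveal $\Pi_r$ to every worker. For $j\ge2$, let $\mathcal C_{j,r}$ be the set of data sets consistent with the replies of worker $j$, and put $Z_{j,r}(\theta)=P_\theta^n(\mathcal C_{j,r})$. Let $Z_{1,r}$ be the likelihood of $\mathcal D_1$.

The likelihood of $\Pi_r$ is $\prod_jZ_{j,r}$. Given $(\theta,\Pi_r)$, the workers' data are independent, with laws $P^n_\theta(\cdot\mid\mathcal C_{j,r})$. Hence

$$\xi_{j,r}:=\nabla\log Z_{j,r}=\mathbb E[U_j\mid\theta,\Pi_r].$$

Let $\mathcal V_r$ be the set of vertices of generation greater than $r$. We control

$$J_r=\frac1{d^2}\sum_{v\in\mathcal V_r}\Big\{\Big|\sum_j\xi^v_{j,r}\Big|^2+\sum_j|\xi^v_{j,r}|^2\Big\}.$$

By (6) and independence, $\mathbb EJ_0\lesssim h^2$ and $\mathbb EJ_r\lesssim\kappa$.

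The next lemma shows that a short message carries a large score only if its sender can predict $\phi$.

**Lemma 7.** *Fix $j\ge2$, $r<T$ and $v\in\mathcal V$, and write $\phi=\phi_j^v$. There is a matrix $0\preceq\Gamma\preceq I_n$, depending only on $(\Pi_r,\mathcal D_j)$ and independent noise $W$, such that $\mathbb E\operatorname{tr}\Gamma\lesssim B/p$ and*

$$\mathbb E\,\chi|\xi^v_{j,r+1}|^2\le Cn^2+Cd\,\mathbb E\,\chi\,\phi^T\Gamma\phi$$

*for every $(\theta,\Pi_r)$-measurable $\chi\in[0,1]$.*

**Proof.** Let $G=G_j^v$, and let $W$ be an independent standard Gaussian matrix of the same size. Let $\mathcal A$ be generated by $\Pi_r$ and the next reply of worker $j$. Define

$$\bar G=\mathbb E[G-W\mid\mathcal A,\ G+W].$$

Then $G-\bar G=2\,\mathbb E[W\mid\mathcal A,G+W]-W$. Since $W$ is independent of $\mathcal A$, convexity gives, for each unit vector $a$,

$$\mathbb E\big[e^{|(G-\bar G)a|^2/36}\mid\mathcal A\big]\le\mathbb Ee^{|Wa|^2/4}=2^{n/2}.$$

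Because $\lambda_\theta\in[1/2,3/2]$, any two of the laws $P_\theta^n(\cdot\mid\mathcal C_{j,r+1})$ have density ratio at most $9^n$. The law of $(\mathcal D_j,W)$ given $(\theta,\mathcal A)$ is therefore at most $9^n$ times its law given $\mathcal A$. Jensen's inequality yields $\mathbb E[|(G-\bar G)a|^2\mid\theta,\mathcal A]\le Cn$ for all unit $a$. Taking $a$ parallel to $\xi^v_{j,r+1}=\mathbb E[G^T\phi\mid\theta,\mathcal A]$, we obtain

$$|\xi^v_{j,r+1}|\le Cn+\mathbb E\big[\,|\bar G^T\phi|\mid\theta,\mathcal A\big]. \tag{7}$$

The squared norm of the mean of a law is at most twice its relative entropy from the standard Gaussian law. Apply this to $(G-W)/\sqrt2$ given $(\mathcal A,G+W)$. Since $(G\pm W)/\sqrt2$ is an orthogonal transform of $(G,W)$, the chain rule gives

$$\mathbb E\|\bar G\|_F^2\le4I(G;\mathcal A)\le4I\big(\mathcal D_j;\Pi_{r+1}\mid\theta,(\mathcal D_k)_{k\ne j}\big)\le4TB.$$

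Here we used that $G$ is standard Gaussian and independent of $\theta$ and of the other machines' data.

Set $\Gamma=\bar G\bar G^T/(C_1d)$ if $\|\bar G\|^2\le C_1d$, and $\Gamma=0$ otherwise. As $n\le d$, Jensen's inequality gives $\mathbb Ee^{c\|\bar G\|^2}\le e^{Cd}$. For large $C_1$, the discarded event contributes at most 1 to $\mathbb E|\bar G^T\phi|^2$. Squaring (7) completes the proof. ∎

Fix $r$ and omit it from $Z_{k,r}$ and $\xi_{k,r}$. Let $i$ be a sample on worker $j\ge2$, and put

$$\Delta_i^a=-2z_i^ax_i^a/|x_i^a|^2.$$

For $\omega\subset\mathcal V$ with $|\omega|\le2$, let $\theta^\omega=\theta+\Delta$ be obtained by adding $\Delta_i^a$ to $u_a$ for each $a\in\omega$. This reflects $u_a$ in the hyperplane orthogonal to $x_i^a$. It preserves the prior and changes the sign of $z_i^a$.

For $k\ne j$, define

$$\zeta_k=\frac{Z_k(\theta^\omega)}{Z_k(\theta)}-1,\qquad \rho_k=\zeta_k-\langle\Delta,\xi_k\rangle.$$

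Let $1+\zeta_j$ be the likelihood ratio of $\theta^\omega$ to $\theta$ for the samples of $\mathcal D_j$ other than $i$, and set $\rho_j=\zeta_j$.

**Lemma 8.** *With the transcript held fixed,*

$$\Big|\sum_k\rho_k\Big|+\Big(\sum_k\rho_k^2\Big)^{1/2}\prec\sqrt\kappa\,h, \tag{8}$$

$$\min\Big\{1,\ \big|\sqrt{J_r(\theta^\omega)}-\sqrt{J_r(\theta)}\big|\Big\}\prec\kappa h. \tag{9}$$

**Proof.** The variable $\sqrt d\,|\Delta|$ is $C$-sub-Gaussian. Consider a batch of at most $n$ samples not containing $i$, with score $U$ and likelihood ratio $\mathcal L$ of $\theta^\omega$ to $\theta$. Given $(\theta,x_i)$, the factors of $\mathcal L$ are independent, lie in $[1/3,3]$, and have mean 1 and variance at most $C|\Delta|^2$. Hence $\mathbb E\mathcal L^s\le\mathbb Ee^{C_sn|\Delta|^2}=O(1)$.

The second derivatives of $\log\lambda_\theta$ in $z$ are bounded, so

$$\log\mathcal L=\langle\Delta,U\rangle+O\Big(\sum_l\sum_{a\in\omega}\langle x_l^a,\Delta_i^a\rangle^2\Big).$$

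The two terms are $\prec h$ and $\prec h^2$. The same derivative bound gives $|U(\theta^\omega)-U(\theta)|\prec h\sqrt p$. Using (6) and $|\mathcal L-1-\log\mathcal L|\le(\log\mathcal L)^2\max(1,\mathcal L)$, we find

$$\mathcal L-1\prec h,\qquad \mathcal L-1-\langle\Delta,U\rangle\prec h^2,\qquad |\mathcal LU(\theta^\omega)-U(\theta)|\prec h^2p.$$

In particular, $\rho_j\prec h$.

Given $(\theta,x_i)$, these three differences are centered and independent across machines. By the Marcinkiewicz–Zygmund inequality, summing over machines costs a factor $\sqrt m$. For $k\ne j$, their conditional expectations given $(\theta,\Pi_r,\mathcal D_j)$ are $\zeta_k$, $\rho_k$ and

$$\nu_k=(1+\zeta_k)\xi_k(\theta^\omega)-\xi_k(\theta).$$

This proves (8). It also shows that $|\zeta|\prec\sqrt\kappa$, and that $|\sum_{k\ne j}\nu_k|$ and $(\sum_{k\ne j}|\nu_k|^2)^{1/2}$ are both $\prec\sqrt\kappa\,hp$.

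The event $\max_k|\zeta_k|\le1/2$ fails with probability smaller than any fixed power of $1/p$. On this event, for $k\ne j$,

$$\xi_k(\theta^\omega)-\xi_k(\theta)=\nu_k-\frac{\zeta_k}{1+\zeta_k}(\xi_k+\nu_k).$$

Each difference is $\prec h^2p$, so their root sum of squares is $\prec\sqrt\kappa\,hp$. By (6), the norm of their sum is at most

$$\Big|\sum\nu_k\Big|+2|\zeta|\,\|[\xi_1,\dots,\xi_m]\|+2|\zeta|\Big(\sum|\nu_k|^2\Big)^{1/2}\prec\kappa hp.$$

For worker $j$, the density ratio bound $9^n$ gives, uniformly in $\theta'$,

$$|\xi_j^v(\theta')|^2\le Cn\log\Big(9^n\,\mathbb E\big[e^{c\|G_j^v\|^2}\mid\theta,\Pi_r\big]\Big)\prec np=h^2p^2.$$

Since $\sqrt{J_r}$ is a seminorm of $(\xi_k)_k$, (9) follows. ∎

We can now show that workers cannot predict $\phi$ for later generations. Define

$$\chi=\min\{1,(2-\sqrt{\kappa J_r})_+\},\qquad q_i=\sum_{a\in\mathcal V_r}\Big\{\Big\langle\Delta_i^a,\sum_k\xi_k^a\Big\rangle^2+\sum_k\langle\Delta_i^a,\xi_k^a\rangle^2\Big\}.$$

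**Lemma 9.** *If $v\in\mathcal V_{r+1}$, then $\phi$ and $\Gamma$ of Lemma 7 satisfy*

$$\mathbb E\,\chi\,\phi^T\Gamma\phi\lesssim\sum_{i\in\mathcal D_j}\mathbb E\,\chi\min(1,q_i)^w+\frac Bp+n\kappa^{3/2}h.$$

**Proof.** At most three links contain $v$, and $\phi$ is the sum of their contributions. Since $\Gamma\succeq0$, it suffices to treat one link $I=I_{v'}$ containing $v$. We therefore take

$$\phi_i=\frac{\delta_{v'}g_{v'}\cos z_i^v\prod_{a\in I\setminus v}\sin z_i^a}{\lambda_i},\qquad \lambda_i=\lambda_\theta(x_i,y_i).$$

The set $I\setminus v$ has exactly $w$ elements, all in $\mathcal V_r$.

Fix $i$ and let $\omega$ range over the subsets of $I\setminus v$. Put $\mathcal L_\omega=\prod_k(1+\zeta_k)$. Given $(\Pi_r,\mathcal D_j,W)$, the posterior densities at the points $\theta^\omega$ are proportional to $\lambda_i(\theta^\omega)\mathcal L_\omega$. The reflections form a group that preserves the prior. Resampling $\theta$ from its orbit with these weights therefore preserves the joint law, and it does not change $\Gamma$.

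Let $\bar\phi_i$ be the weighted mean of $\phi_i$ over the orbit. A reflection multiplies $\lambda_i\phi_i$ by $(-1)^{|\omega|}$, and the sum of the weights is at least $\lambda_i(\theta)$. Thus

$$|\bar\phi_i|\le\min\Big\{1,\ \Big|\sum_\omega(-1)^{|\omega|}\mathcal L_\omega\Big|\Big\}.$$

Let $\varepsilon_i$ be the sum over $\omega$ of the left side of (8). Whenever $\sigma=(\sum\zeta_k)^2+\sum\zeta_k^2\le1/4$, we have $\prod(1+\zeta_k)=1+\sum\zeta_k+O(\sigma)$. Also $\sigma\le C(q_i+\varepsilon_i^2)$. So, if $q_i+\varepsilon_i\le c$,

$$\mathcal L_\omega=1+\sum_{a\in\omega}\Big\langle\Delta_i^a,\sum_{k\ne j}\xi_k^a\Big\rangle+O(q_i+\varepsilon_i).$$

Each linear term is $O(\sqrt{q_i})$. For $w=2$, the linear terms cancel in the alternating sum. Using $|\bar\phi_i|\le1$ when $q_i+\varepsilon_i>c$, we conclude that

$$\bar\phi_i^2\le C\min(1,q_i)^w+C\varepsilon_i^2. \tag{10}$$

Write $f=\Gamma\phi$. Resampling separately in each term gives

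$$\mathbb E\chi\phi^T\Gamma\phi=\sum_i\mathbb E\,\phi_i\chi f_i\le\sum_i\mathbb E\,\bar\phi_i\chi f_i+\sum_i\mathbb E\max_\omega\big|(\chi f_i)(\theta^\omega)-(\chi f_i)(\theta)\big|.$$

Since $|f|^2\le\phi^T\Gamma\phi$, the first sum on the right is at most $\frac12\mathbb E\chi\sum_i\bar\phi_i^2+\frac12\mathbb E\chi\phi^T\Gamma\phi$.

For the second sum, the rows of $\Gamma$ have norm at most 1, so

$$|f_i(\theta^\omega)-f_i(\theta)|\le2\Gamma_{ii}+\Big(\sum_{l\ne i}|\phi_l(\theta^\omega)-\phi_l(\theta)|^2\Big)^{1/2}.$$

The last term is $\prec h$, because each $\phi_l$ is Lipschitz in $z_l$. By (9), $|\chi(\theta^\omega)-\chi(\theta)|\prec\kappa^{3/2}h$. Together with $|f|^2\le n$, these bounds make the second sum $\lesssim B/p+n\kappa^{3/2}h$. Rearranging and applying (10) and (8) proves the lemma. ∎

**Proof of Theorem 1.** Gaussian tail bounds and a union bound show that the following hold with probability at least $1-p^{-10}$:

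- $|z_i^a|\le\log p$ and $|x_i^a|^2\ge d/2$ for all $i,a$;
- $\|\sum_{i\in K}x_ix_i^T\|\le Cp\log p$ for every set $K$ of at most $p$ samples.

On this event, $q_i\lesssim x_i^TMx_i$, where $M\succeq0$ is block diagonal with blocks

$$\frac1{d^2}\Big\{\Big(\sum_k\xi_k^a\Big)\Big(\sum_k\xi_k^a\Big)^T+\sum_k\xi_k^a(\xi_k^a)^T\Big\},\qquad a\in\mathcal V_r.$$

Its trace is $J_r$. Hence $\sum_{i\in K}q_i\lesssim pJ_r$ whenever $|K|\le p$.

For $w=1$, partitioning the samples gives $\sum_iq_i\lesssim\kappa pJ_r$. For $w=2$, let $K$ index the $p$ largest $q_i$. Every other $q_i$ is then $\lesssim J_r$, so

$$\sum_i\min(1,q_i)^2\lesssim pJ_r+NJ_r^2.$$

Since $\kappa J_r\le4$ whenever $\chi>0$, both cases give

$$\sum_i\mathbb E\chi\min(1,q_i)^w\lesssim p\kappa^{2-w}\,\mathbb E\chi J_r+1.$$

Combine this with Lemmas 7 and 9, using (6) for the master. For $v\in\mathcal V_{r+1}$,

$$\frac1{d^2}\sum_j\mathbb E\chi|\xi^v_{j,r+1}|^2\lesssim\kappa^{2-w}\mathbb E\chi J_r+\frac{\kappa B}{np}+\kappa^{5/2}h\lesssim\kappa^{2-w}\mathbb E\chi J_r+\kappa^3p^{-\epsilon/2}. \tag{11}$$

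Given $(\theta,\Pi_r)$, the vectors $\xi_{j,r+1}$ are independent with means $\xi_{j,r}$. Therefore

$$\mathbb E\chi J_{r+1}\le\mathbb E\chi J_r+\frac2{d^2}\sum_{v\in\mathcal V_{r+1}}\sum_j\mathbb E\chi|\xi^v_{j,r+1}|^2.$$

Let $\Psi_r=\mathbb E\min(J_r,1/\kappa)$. The definition of $\chi$ gives $\mathbb E\chi J_r\le4\Psi_r$ and $\Psi_{r+1}\le\mathbb E\chi J_{r+1}+\Psi_r$. By (11),

$$\Psi_{r+1}\lesssim\kappa^{2-w}\Psi_r+\kappa^3p^{-\epsilon/2},\qquad\text{so}\qquad \Psi_T\lesssim\big(\kappa^{2-w}\log^Cp\big)^T\kappa^3p^{-\epsilon/2}.$$

Take $w=1$ in part (a) and $w=2$ in part (b). The restriction on $T$ makes the first factor at most $p^{\epsilon/10}$. As $\kappa^5\le p^{\epsilon/5}$, Cauchy–Schwarz gives

$$\mathbb E\sqrt{J_T}\le\sqrt{\Psi_T}+\sqrt{\kappa\Psi_T\,\mathbb EJ_T}\lesssim p^{-\epsilon/10}.$$

Let $v$ have generation $T+1$. Let $\widehat u$ be the direction of block $v$ of $\widehat\beta$, chosen arbitrarily if that block is zero. On the sphere, the vector field $\langle\widehat u,u\rangle(\widehat u-\langle\widehat u,u\rangle u)$ has norm at most 1 and divergence $1-d\langle\widehat u,u\rangle^2$. Integrating by parts against the posterior given $\Pi_T$ yields

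$$\mathbb E\langle\widehat u,u_v\rangle^2\le\frac1d+\mathbb E\sqrt{J_T}=o(1).$$

On the other hand, $|\widehat\beta-\beta^*|<|b_v|/2$ implies $\langle\widehat u,u_v\rangle^2\ge3/4$. This event thus has probability $o(1)$ on average over $\theta$. Lemma 6 completes the proof. ∎

## Appendix B. Proof of the Results in Section 3.2

**Queries.** A query sends $(\beta,v)$, with $|\beta|\le1$ and $|v|=1$, to an unused group of machines holding $N'$ samples. They return their averages of $\ell'X$, $\ell''$ and $\ell''(XX^T-I)v$. These estimate $\nabla R(\beta)$, $\tau(\beta)$ and $A(\beta)v$ without bias. Given the past, each error $e$ of the group average satisfies $\mathbb Eee^T\preceq CI/N'$. Clipping the entries at $\pm p^{20}$ and rounding them to multiples of $p^{-20}$ preserves this bound and uses $O(p\log p)\le B$ bits. Different groups can be queried in the same round.

For orders 2 and 3, put

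$$\eta=\kappa^{-1/100},\qquad \nu=\kappa^{-1/4},\qquad M=\lceil\kappa^{1/10}\rceil,\qquad q=\lceil2L^2\eta^{-4}\rceil.$$

Split half of the machines into 100 large groups and the rest into $M$ small groups, as evenly as possible. This can be done because $m\ge\kappa$. Queries go to small groups unless stated otherwise.

Let the columns of $U=U(\beta)$ be orthonormal eigenvectors of $A(\beta)$ for the eigenvalues of modulus at least $\eta^2$. By (4), there are at most $q\le M$ of them. Since $M^3/\kappa=o(\nu^2)$, Markov's inequality shows that, with probability at least $0.98$,

$$\sum|e|^2+p\sum|U^Te|^2\le\nu^2 \tag{12}$$

and every large-group error is at most $C\kappa^{-1/2}$. The first sum covers all small-group errors, and the second covers the errors in the products $Av$. We work on this event.

**Lemma 10.** *Given $\beta$ and $g\ne0$, the master can use $k$ sequential queries to find $s$ with*
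$$|H(\beta)s-g|\le\{(C/\sqrt k)^k+C\nu\}|g|.$$

**Proof.** Start from $v_1=g/|g|$. Let $\gamma_tv_{t+1}$ be the component of the reply $Av_t+e_t$ orthogonal to $v_1,\dots,v_t$, where $|v_{t+1}|=1$ and $\gamma_t\ge0$. If $\gamma_t=0$, stop and replace $k$ by $t$; the residual computed below is then zero.

This is the exact Arnoldi process for $\widetilde H=\widehat\tau I+A+\sum_te_tv_t^T$, and $\|\widetilde H-H\|\le2\nu$. With $V=[v_1,\dots,v_k]$, the Hessenberg matrix $K=V^T\widetilde HV$ is known to the master. By (4), its singular values are at least $\mu/2$.

Set $s=VK^{-1}V^Tg$, so that $|s|\le2|g|/\mu$. By Cramer's rule,

$$|\widetilde Hs-g|=|g|\,\gamma_k|(K^{-1})_{k1}|=|g|\,\frac{\gamma_1\cdots\gamma_k}{|\det K|}.$$

Since $\sum_t\gamma_t^2\le(\|A\|_F+\nu)^2\le C$, the arithmetic-geometric mean inequality finishes the proof. ∎

**Lemma 11.** *Suppose $S=\log p/\log\kappa$. Given $\beta$, the master can use $O(S)$ rounds and $O(qS)$ queries to find a symmetric $\widehat H$ with $\|\widehat H-H(\beta)\|\le3\eta$. The random start fails with probability at most $Ce^{-cq}$.*

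**Proof.** Let $V_0$ be the column space of a $p\times2q$ Gaussian matrix $\Omega$. In round $t$, query an orthonormal basis of $V_t$. The replies define a linear map $A+E_t$ on $V_t$, whose image we call $V_{t+1}$. By (12), $\|E_t\|\le\nu$ and $\|U^TE_t\|\le\nu/\sqrt p$.

Write $AU=U\Lambda$. If $U$ is empty, we may skip to the last paragraph. Otherwise we construct $F_t$ with $U^TF_t=0$ such that the columns of $U+F_t$ lie in $V_t$. Take $U+F_0=\Omega(U^T\Omega)^+$. Gaussian singular value bounds give $\|F_0\|\le\sqrt p$ with the stated probability. Define $F_{t+1}$ by

$$F_{t+1}\{\Lambda+U^TE_t(U+F_t)\}=AF_t+(I-UU^T)E_t(U+F_t). \tag{13}$$

If $\|F_t\|\le2\sqrt p$, the matrix in braces has singular values at least $\eta^2-3\nu$. The columns of $U+F_{t+1}$ then lie in $V_{t+1}$. Since $\|AF_t\|\le\eta^2\|F_t\|$, we also get

$$\|F_{t+1}\|\le\|F_t\|+C\nu\eta^{-2}\sqrt p.$$

As $S\le\log\kappa$, the bound $\|F_t\|\le2\sqrt p$ persists for $O(S)$ rounds.

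Let $f_t$ be a column of $F_t$ whose eigenvalue has modulus at least $\eta$. The corresponding column of (13) gives

$$\eta|f_{t+1}|\le\eta^2|f_t|+3\nu(1+|f_t|).$$

Thus $|f_{t+1}|\le2\eta|f_t|+3\nu/\eta$, and $|f_t|\le7\nu/\eta$ after $O(S)$ rounds.

Let $\mathsf P$ project onto this final $V_t$. Separating the eigenvalues at modulus $\eta$, we obtain

$$\|A(I-\mathsf P)\|\le\eta+7\|A\|_F\,\nu/\eta\le2\eta.$$

One more round gives $(A+E_t)\mathsf P$. Take $\widehat H$ to be the symmetric part of $\widehat\tau I+(A+E_t)\mathsf P$. ∎

**Proof of Theorem 2.** Suppose $\widetilde R$ is $\mu/2$-strongly convex on the unit ball, and $\|\nabla^2\widetilde R-H\|\le\alpha$ on the segment from $\beta$ to $\beta^*$. Bounding the gradient of the objective in (3) at $\beta^*$ gives

$$|\beta^+-\beta^*|\le C\alpha|\beta-\beta^*|+C|\widehat g-\nabla R(\beta)|. \tag{14}$$

Fix a label $y_0$, and let $R_\psi(\beta)=\mathbb E\ell(X^T\beta,y_0)$. This function is known to the master.

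*Order 1.* Here $R-R_\psi$ is linear. Query all machines at $\beta=0$, and apply (14) with $\widetilde R=R_\psi$ and $\alpha=0$. Markov's inequality gives the result.

*Initialization for orders 2 and 3.* By (4) and (12), a constant number of projected gradient steps reduce the error to any prescribed small constant $\rho_0$. All later iterates are also kept in the unit ball.

*The case $S=Q$.* Suppose the current error is at most $\rho$. Estimate the gradient, with error $e$, and take a Newton step solved to relative residual $\alpha$. By (4), the new error is at most $C(\rho+\alpha)\rho+C|e|$. For $\eta\le\alpha\le\rho_0$, Lemma 10 provides this step in $O(\log(1/\alpha)/\log\log(1/\alpha))$ rounds.

While $\rho\ge\eta$, take $\alpha=\rho$. This improves the bound to $\rho^{3/2}$. Since $\log(1/\rho)$ grows geometrically, error $\eta$ is reached in $O(Q)$ rounds in total. Then take 100 steps with $\alpha=\eta$, using the large groups for the gradients. The final error is at most $(C\eta)^{100}+C\kappa^{-1/2}$, and the total cost is $O(Q)$ rounds.

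*The case $S<Q$, order 2.* Here $H-\nabla^2R_\psi$ is a constant matrix. Apply Lemma 11 at zero and set

$$\widetilde R(b)=R_\psi(b)+\tfrac12b^T\{\widehat H-\nabla^2R_\psi(0)\}b.$$

Then (14) holds everywhere with $\alpha=3\eta$, and 100 steps with the large groups suffice.

*The case $S<Q$, order 3.* Proceed in stages. At a point with error at most $\rho\in[\eta,\rho_0]$, apply Lemma 11. Then take $\lceil S\rceil$ steps (3) with $\widetilde R(b)=\frac12b^T\widehat Hb$. By (4) and (14), each step multiplies the error by at most $C\rho\le\sqrt\rho$ and adds at most $C\nu$, so the iterates stay within $\rho$ of $\beta^*$. The stage ends with error at most $\max(\rho^{S/2},\eta)$.

Since $50\le S\le\log\kappa$, error $\eta$ is reached after $O(\log\log\kappa/\log S)$ stages of $O(S)$ rounds each. A last application of Lemma 11 and 100 steps with the large groups give error $C\kappa^{-1/2}$.

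In every case, at most $O(q\log^2\kappa)\le M$ small groups are used, and the failure probability is below $0.1$. ∎

**Proof of Corollary 3.** The upper bounds are Theorem 2.

For orders 2 and 3, take $T=\lfloor c'S\rfloor$ with a small constant $c'$. This value is admissible in Theorem 1(a): use $S\le\log p/\log\kappa$ if $\kappa\ge\log p$, and $S\le\log\log p$ otherwise. Since $S\le Q$, the error bound is at least $\kappa^{-1/4}$, which exceeds $C_0\kappa^{-1/2}$. Hence $T^*>c'S$.

For order 3, Theorem 1(b) gives error at least $\kappa^{-1/4}$ whenever $2^T\le\log\kappa/(4C)$. Hence $T^*\ge\log_2\log\kappa-C$.

For order 1, it remains to exclude $T=0$. With $T=0$ and $w=1$, the construction has a single link, of size one, and needs only $D'(0)\ne0$. The proof of Theorem 1 then gives an error bounded below by a constant.

Finally, $\log S$ is at least a constant multiple of $\log\log\kappa$ when $\kappa\le\exp\{(\log p)^{1-\gamma}\}$, and $S\le1/\gamma$ when $\kappa\ge p^\gamma$. ∎
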